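# Polynomial-Time Approximation of Optimal Product Terminal Sets for Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (DMPC) schemes often take a Cartesian product of local sets as their terminal set. Existing designs restrict the shapes of these sets, so their failure does not rule out another product. We give algorithms that compete with all shapes and all feedback laws, for discrete-time linear networks with decoupled inputs and bounded symmetric polytopic constraints. Suppose that some admissible product has contraction factor $\lambda$ and contains prescribed full-dimensional local zonotopes, and let $m$ be the largest number of inputs of a subsystem. A randomized algorithm, polynomial in the size of the data and in $1/\varepsilon$, then finds an admissible product of zonotopes with contraction factor $(1+\varepsilon)(1+\sqrt m)\lambda$. This product contains the prescribed sets scaled by $\varepsilon/(450(1+\sqrt m))$. Neither loss depends on the number of subsystems, their orders or the coupling graph. For given gains, the optimal contraction factor is obtained to any relative accuracy. The order $\sqrt m$ cannot be improved by static or periodic linear gains. For subsystems of bounded order, a deterministic polynomial-time algorithm reduces both losses to $1+\varepsilon$. The exact problem is undecidable, already for six subsystems of order at most six without inputs. Whenever the computed factor is below one, the sets yield a stabilizing DMPC scheme with adaptive terminal sets.

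## 1. Introduction

Model predictive control usually obtains stability and recursive feasibility from a terminal cost and an invariant terminal set [1]. In a network of interacting systems, these ingredients should couple only neighbors, so that the online problem can be solved by distributed optimization. The simplest terminal set of this kind is a product with one factor per subsystem. Its invariance is a demanding requirement, because each factor must absorb every combination of states that the neighboring factors allow.

Existing designs make this requirement tractable by limiting the shapes. Raković, Kern and Findeisen [2] use scaled copies of given sets, and Conte et al. [3] use time-varying level sets of local quadratic costs. Darivianakis, Eichler and Lygeros [4] optimize the sizes of local ellipsoids online, together with the terminal gains, for shape matrices chosen beforehand. The centers are also optimized in [5]. Convex sufficient conditions for polytopic and zonotopic factors appear in [6, 7], and template-based polyhedral design is surveyed in [8]. When such a condition fails, the designer cannot tell whether the product structure or the chosen shapes are at fault. The difference can be large: ellipsoids can lose a factor $\sqrt d$ in the contraction factor for subsystems of order $d$ (Section 4.1).

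Even with the gains fixed, optimizing over all shapes includes computing the 1-radius of a family of matrices, whose relation to invariant convex bodies is due to Protasov [9]. Algorithms for it are given in [9, 10, 11]. We know of none that is polynomial in both the dimension and the inverse accuracy for general matrices.

In this paper, we take the invariance and constraint conditions of [4, Proposition 1] and drop all restrictions on the shapes and the feedback. For decoupled inputs and bounded symmetric polytopic constraints, we prove the following.

- For subsystems of any order with at most $m$ inputs each, a randomized polynomial-time algorithm loses a factor $(1+\varepsilon)(1+\sqrt m)$ in contraction and $O((1+\sqrt m)/\varepsilon)$ in the size of the prescribed sets that it covers (Theorem 1). For given gains, this yields a fully polynomial randomized approximation scheme for the optimal contraction factor, when it is positive (Corollary 1).
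- For subsystems of bounded order, a deterministic polynomial-time algorithm loses only $1+\varepsilon$ in both respects (Theorem 2).
- Static and periodic linear gains can lose a factor of order $\sqrt m$ (Proposition 3), and the exact problem is undecidable (Theorem 3).

For $m\ge1$, Theorem 1 guarantees invariance only if a contraction factor below $1/(1+\sqrt m)$ is achievable. For slowly contracting networks, the relevant results are Theorem 2 and the case of given gains.

The main algorithm propagates the constraint rows backwards through the network. It removes the input directions by a projection whose loss is bounded in all norms at once, and it limits the number of rows by unbiased sampling. Both steps can therefore be analyzed in the norms of an optimal product, which the algorithm never computes.

The weights and the projection bound that we use are due to Lewis [12], and the sampling to Talagrand [13] and Cohen and Peng [14]. Sparsification along a recursion was used for total variation distances in [15]. Control invariant sets were formed as sums over a finite horizon in [16]. We also use multiplicative weights [17] and the exchange step for barycentric spanners [18].

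Section 2 states the design problem. Section 3 contains the algorithms and the resulting DMPC scheme. Section 4 gives examples that show the limits of these results, and Section 5 concludes.

**Notation:** Sums of sets are Minkowski sums, and symmetric sets are symmetric about the origin. The unit vectors are $e_a$. The zonotope $\mathcal Z(G)=\{Gv:\|v\|_\infty\le1\}$ has support function $\|G^\top\xi\|_1$, and the columns of $G$ are its generators. The sum of the absolute entries of a matrix is $|Y|$, so that $|YY'|\le|Y||Y'|$. For a seminorm $h$ and a matrix $\Xi$ with rows $\xi_a^\top$, we write $h(\Xi)=\sum_a h(\xi_a)$. Note that

$$|\Xi G|=\sum_a\|G^\top\xi_a\|_1=\sum_b\|\Xi Ge_b\|_1. \tag{1}$$

The tolerances $\varepsilon,\eta,\delta$ are reciprocals of positive integers.

## 2. Problem formulation

### 2.1 Coupled linear systems with constraints

Consider $M$ subsystems with states $x_i\in\mathbb R^{n_i}$, inputs $u_i\in\mathbb R^{m_i}$ and dynamics

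$$x_i^+=\sum_{j}A_{ij}x_j+B_iu_i. \tag{2}$$

Here $A_{ij}=0$ unless $j$ belongs to the neighborhood $\mathcal N_i\ni i$. We write $A=(A_{ij})$, $n=\sum_i n_i$ and $m=\max_i m_i$. The constraints are the bounded sets

$$\mathcal X=\Big\{x:\Big|\sum_j g_{kj}^\top x_j\Big|\le1,\ k=1,\dots,q\Big\},\qquad \mathcal U_i=\{u_i:\|H_iu_i\|_\infty\le1\}.$$

Each state constraint involves a single neighborhood. The support function of $\mathcal U_i$ is denoted by $\sigma_i$.

We allow $m_i=0$. In particular, $m=0$ covers a network under given distributed linear gains, whose input constraints are then state constraints.

### 2.2 Terminal set design

**Definition 1.** A product $\Omega=\Omega_1\times\dots\times\Omega_M$ of nonempty bounded sets is *admissible* if $\Omega\subseteq\mathcal X$. It is *$\lambda$-contractive* if, for every $i$ and every $x\in\Omega$, some $u_i\in\mathcal U_i$ satisfies

$$\sum_jA_{ij}x_j+B_iu_i\in\lambda\Omega_i .$$

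The sets need not be convex or symmetric, and the feedback is arbitrary. The condition on $u_i$ involves only the states in $\mathcal N_i$, so the feedback can always be chosen distributed. For $\lambda=1$, ellipsoidal factors and linear feedback, these are the conditions of [4, Proposition 1].

An *instance* consists of rational system and constraint data, a rational $\lambda>0$, and rational matrices $S_i$ of full row rank $n_i$. Its bit length is $L$. The *seed* $\mathcal S=\prod_i\mathcal Z(S_i)$ describes the states to be covered. For example, $S_i=[\,\bar x_i\ \ \rho I\,]$ with a small $\rho>0$ adapts the design to a predicted terminal state $\bar x$. The instance is *solvable* if some admissible $\lambda$-contractive product contains $\mathcal S$.

**Proposition 1.** For a product $\Omega$, define the seminorms $h_i(\xi)=\frac12\sup_{y,z\in\Omega_i}\xi^\top(y-z)$. If $\Omega$ contains $\mathcal S$, is admissible, or is $\lambda$-contractive, then, respectively,

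$$h_i(\xi)\ge\|S_i^\top\xi\|_1\quad\text{for all } i,\xi, \tag{3a}$$

$$\sum_jh_j(g_{kj})\le1\quad\text{for all } k, \tag{3b}$$

$$\sum_jh_j(A_{ij}^\top\xi)\le\lambda h_i(\xi)+\sigma_i(B_i^\top\xi)\quad\text{for all } i,\xi. \tag{3c}$$

The converses hold when the factors are compact, convex and symmetric.

*Proof.* Contractivity means that $\sum_jA_{ij}\Omega_j\subseteq\lambda\Omega_i+B_i\mathcal U_i$. Take suprema of $\xi^\top(\cdot)$ and of $-\xi^\top(\cdot)$ on both sides and average them to obtain (3c). The other two inclusions are treated in the same way. For compact convex symmetric sets, $h_i$ is the support function, and support functions characterize inclusion. ∎

## 3. Design of adaptive terminal sets

### 3.1 Sampling and projection

The three lemmas below are versions of results in [12, 13, 14]. We prove them in the form that we need.

**Lemma 1.** Given a rational matrix $Y$ of rank $d$ and a tolerance $\eta$, one can compute in polynomial time rational weights $w_a\ge0$ and a projection $P$ onto the range of $Y$ such that

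$$\sum_aw_a\le(1+\eta)d,\qquad |P_{ab}|\le w_a,\qquad\sum_{a:\,w_a>0}\frac{P_{ab}^2}{w_a}\le1\quad\text{for all }b. \tag{4}$$

*Proof.* A zero row of $Y$ receives weight zero and a zero row and column in $P$. We may therefore assume that $Y$ has nonzero rows $y_a^\top$ and, after deleting columns, full column rank. For $w>0$, put

$$E(w)=\sum_a y_ay_a^\top/w_a,\qquad f_a(w)=\big(y_a^\top E(w)^{-1}y_a\big)^{1/2}.$$

The map $f$ is monotone and homogeneous of degree $1/2$. It therefore contracts the metric $\max_a|\ln(w_a/w_a')|$ by a factor $1/2$.

Iterate $f$ from the all-ones vector, with rounding error at most $\zeta=\eta/48$ in this metric. The distance $e$ between $w$ and $f(w)$ is initially polynomially bounded and satisfies $e^+\le e/2+3\zeta/2$. After polynomially many steps, $e\le4\zeta$. Since $\sum_af_a(w)^2/w_a=d$, we then have $\sum_aw_a\le d\exp(8\zeta)$. Multiplying $w$ by $1+16\zeta\ge\exp(8\zeta)$ gives $f(w)\le w$ and $\sum_aw_a\le(1+\eta)d$.

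Set $P_{ab}=y_a^\top E(w)^{-1}y_b/w_b$. Then $PY=Y$, and the columns of $P$ lie in the range of $Y$. The Cauchy–Schwarz inequality gives $|P_{ab}|\le w_a$. Finally, $\sum_aP_{ab}^2/w_a=f_b(w)^2/w_b^2\le1$. ∎

**Lemma 2.** Given $\Xi\in\mathbb Q^{N\times d}$, $\eta$ and $\delta$, a randomized polynomial-time procedure produces a matrix $\operatorname{comp}(\Xi)$ with the following properties.

(a) Its rows are rows of $\Xi/(1-\eta/3)$ multiplied by integers in $[1,N]$. For every seminorm $h$,
$$\mathbb E\,h(\operatorname{comp}(\Xi))\le(1+\eta)h(\Xi).$$

(b) With probability at least $1-\delta$, it has $O(d\eta^{-2}\ln(4N/\delta))$ rows and
$$\|\Xi x\|_1\le\|\operatorname{comp}(\Xi)x\|_1\le(1+\eta)\|\Xi x\|_1\quad\text{for all }x.$$

*Proof.* Delete the zero rows and apply Lemma 1 to $\Xi$. Let $\kappa=\lceil576\,\eta^{-2}\ln(4N/\delta)\rceil$. Let $N_a$ be the largest integer in $[1,N]$ with $N_a\le\max\{1,1/(\kappa w_a)\}$. Independently for each row, let $D_a=N_a$ with probability $1/N_a$, and $D_a=0$ otherwise. Return the nonzero rows $D_a\xi_a^\top/(1-\eta/3)$. Since $\mathbb ED_a=1$, part (a) holds.

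We have $1/N_a\le2\kappa w_a+1/N$, so the expected number of rows is at most $4\kappa d+1$. By Chernoff's bound, twice this number is exceeded with probability at most $\delta/2$.

Let $I=\{a:N_a>1\}$, and put

$$\Delta=\sup_y\Big|\sum_{a\in I}(D_a-1)|y_a|\Big|,$$

where $y$ ranges over the vectors in the range of $\Xi$ with $\|y\|_1\le1$. Let $s_a$ be independent random signs. We use symmetrization and then the contraction inequality [19, Theorem 4.12]. The latter states that, for convex increasing $\varphi$ and any bounded set of vectors $z$,

$$\mathbb E\,\varphi\Big(\tfrac12\sup_z\Big|\sum_as_a|z_a|\Big|\Big)\le\mathbb E\,\varphi\Big(\sup_z\Big|\sum_as_az_a\Big|\Big).$$

Together with $y=Py$, these give, for $t\ge0$,

$$\mathbb E\,e^{t\Delta/4}\le\mathbb E\exp\Big(t\sup_y\Big|\sum_{a\in I}s_aD_ay_a\Big|\Big)\le\mathbb E\exp\Big(t\max_b\Big|\sum_{a\in I}s_aD_aP_{ab}\Big|\Big).$$

For $a\in I$ we have $N_aw_a\le1/\kappa$. By (4), the terms of the last sum are bounded by $1/\kappa$, and their variances add up to at most $1/\kappa$. They are also independent and centered. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

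$$\mathbb Ee^{t\Delta/4}\le2Ne^{t^2/\kappa}\quad\text{for }t\le\kappa .$$

The choice $t=\kappa\eta/24$ yields $\Pr(\Delta>\eta/3)\le2Ne^{-\kappa\eta^2/576}\le\delta/2$. Part (b) follows because $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

We call a compression *successful* if the event in (b) occurs. Applied to $G^\top$, a successful compression replaces $\mathcal Z(G)$ by a zonotope between $\mathcal Z(G)$ and $(1+\eta)\mathcal Z(G)$.

**Lemma 3.** Given rational matrices $\Xi$ and $B$, where $B$ has at most $m$ columns, and a tolerance $\eta$, one can compute in polynomial time a matrix $\Lambda$ such that $\Xi(I-B\Lambda)B=0$ and

$$h\big(\Xi(I-B\Lambda)\big)\le\Big(1+\sqrt{(1+\eta)m}\Big)h(\Xi)\quad\text{for every seminorm }h.$$

*Proof.* Apply Lemma 1 to $\Xi B$ and solve $\Xi B\Lambda=P\Xi$. Then $\Xi(I-B\Lambda)=(I-P)\Xi$, which annihilates $B$. By (4) and the Cauchy–Schwarz inequality, $\sum_a|P_{ab}|\le\sqrt{(1+\eta)m}$ for each $b$. Hence

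$$h(P\Xi)\le\sum_{a,b}|P_{ab}|\,h(\xi_b)\le\sqrt{(1+\eta)m}\;h(\Xi).\qquad∎$$

### 3.2 Subsystems of arbitrary order

**Theorem 1.** There is a randomized algorithm that, given an instance and $\varepsilon,\delta$, runs in time polynomial in $L$, $1/\varepsilon$ and $\log(1/\delta)$. It either reports failure or returns zonotopes $\Omega_i$ with

$$O\big((n_i+m_i)\,\varepsilon^{-2}\log(L/(\varepsilon\delta))\big)$$

generators. With probability at least $1-\delta$, both of the following hold.

(i) If the instance is solvable, the algorithm does not report failure.

(ii) A returned product is admissible, is $\mu$-contractive and contains $\gamma\mathcal S$, where

$$\mu=(1+\varepsilon)(1+\sqrt m)\lambda,\qquad\gamma=\frac{\varepsilon}{450(1+\sqrt m)}.$$

*Proof.* Choose a rational $\nu$ of polynomial length with

$$1+\frac\varepsilon2\le\frac{\nu}{(1+\sqrt m)\lambda}\le1+\frac{3\varepsilon}5,$$

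and put $\bar\nu=(1+\varepsilon/4)\nu$. Then $\lambda\le\bar\nu\le\mu$.

*Step 1: removal of the input constraints.* Append to subsystem $i$ a state $v_i$ with dynamics $v_i^+=\lambda u_i$ and constraint $v_i\in\mathcal U_i$. Its seed is a small cube inside $\mathcal U_i$. The new matrices are

$$\tilde A_{ij}=\begin{bmatrix}A_{ij}&0\\0&0\end{bmatrix},\qquad\tilde B_i=\begin{bmatrix}B_i\\\lambda I\end{bmatrix}.$$

It suffices to find zonotopes $\tilde\Omega_i$ whose product satisfies the extended state constraints, contains the extended seed scaled by $\varepsilon/224$, and obeys

$$\sum_j\tilde A_{ij}\tilde\Omega_j\subseteq\bar\nu\,\tilde\Omega_i+\operatorname{range}\tilde B_i. \tag{5}$$

Indeed, the inputs provided by (5) lie in $(\bar\nu/\lambda)\mathcal U_i$. Project $\tilde\Omega_i$ onto $x_i$ and scale it by $\lambda/\bar\nu\ge1/(2(1+\sqrt m))$. The resulting product satisfies (ii).

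From now on we work with the extended system and omit the tildes. Compute rational $r,R>0$ of polynomial length with $[-r,r]^n\subseteq\mathcal S$ and $\mathcal X\subseteq[-R,R]^n$. If the original instance is solvable, there are norms $h_i$ such that

$$r\|\xi\|_1\le\|S_i^\top\xi\|_1\le h_i(\xi)\le R\|\xi\|_1,\qquad\sum_jh_j(g_{kj})\le1, \tag{6}$$

$$\sum_jh_j(A_{ij}^\top\xi)\le\lambda h_i(\xi)\quad\text{whenever }B_i^\top\xi=0. \tag{7}$$

To obtain them, split $\xi=(\xi',\xi'')$ according to $(x_i,v_i)$, and add $\sigma_i(\xi'')$ to the seminorm of $\xi'$ from Proposition 1. In terms of the original input matrix, the condition in (7) reads $B_i^\top\xi'=-\lambda\xi''$. Thus (7) is (3c). These norms are used only in the analysis.

*Step 2: the backward pass.* Put $\theta=1/(1+\varepsilon/2)$ and $\Gamma=56/\varepsilon$. Let $\tau\ge1$ be the least integer with $\theta^\tau\Gamma nR/r\le1$, and let $\eta=1/(4\tau)$. Then $(1+\eta)^{2\tau}\le2$.

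Fix weights $p_k>0$ with $\sum_kp_k\le2$, and let $C_j$ have the rows $p_kg_{kj}^\top$. Start from $\Xi_{j,\tau}=(\Gamma/r)I$. For $t=\tau-1,\dots,0$, apply Lemma 3 to $\Xi_{i,t+1}$ and $B_i$. Round the result $\Lambda$ to a matrix $\Lambda_{i,t}$ on a fixed dyadic grid, chosen so that

$$(R/r)\,|B_i|\,|\Lambda-\Lambda_{i,t}|\,|A|\le\eta\lambda .$$

Then set

$$F_{ij,t}=\frac1\nu(I-B_i\Lambda_{i,t})A_{ij},\qquad
\Xi_{j,t}=\operatorname{comp}\begin{bmatrix}C_j\\\Xi_{1,t+1}F_{1j,t}\\\vdots\\\Xi_{M,t+1}F_{Mj,t}\end{bmatrix}. \tag{8}$$

The pass is *accepted* if

$$\sum_j|\Xi_{j,0}S_j|\le\Gamma/2. \tag{9}$$

Suppose that the instance is solvable, and write $\Xi=\Xi_{i,t+1}$. The rows of $\Xi(I-B_i\Lambda)$ satisfy the condition in (7). By Lemma 3,

$$\sum_jh_j\big(\Xi(I-B_i\Lambda)A_{ij}\big)\le\lambda\Big(1+\sqrt{(1+\eta)m}\Big)h_i(\Xi).$$

By (6), rounding adds at most $R|\Xi||B_i||\Lambda-\Lambda_{i,t}||A|\le\eta\lambda h_i(\Xi)$ to the left side. Consequently,

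$$\sum_jh_j(\Xi_{i,t+1}F_{ij,t})\le(1+\eta)\,\theta\,h_i(\Xi_{i,t+1}).$$

Also, $\sum_jh_j(C_j)\le2$ by (6). Put $\Phi_t=\sum_jh_j(\Xi_{j,t})$. Lemma 2(a), applied conditionally on the preceding steps, gives

$$\mathbb E\Phi_t\le(1+\eta)^2(2+\theta\,\mathbb E\Phi_{t+1}).$$

Since $\Phi_\tau\le\Gamma nR/r$ and $1/(1-\theta)\le3/\varepsilon$, it follows that

$$\mathbb E\Phi_0\le2\Big(\frac6\varepsilon+1\Big)\le\frac\Gamma4 .$$

By (1) and (6), the left side of (9) is at most $\Phi_0$. Markov's inequality shows that the pass is accepted with probability at least $1/2$.

*Step 3: the forward pass.* After an accepted pass, set $G_{i,0}=S_i$. Obtain $G_{i,t+1}$ by compressing the zonotope $\sum_jF_{ij,t}\mathcal Z(G_{j,t})$. In this step and the next, we assume that all compressions are successful. We do not assume solvability.

Put

$$V_t=\sum_j|\Xi_{j,t}G_{j,t}|,\qquad c_t=\sum_j|C_jG_{j,t}|.$$

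Use the second expression in (1) for the backward compression, and the first for the forward compression. This gives

$$V_t\ge c_t+\sum_{i,j}|\Xi_{i,t+1}F_{ij,t}G_{j,t}|\ge c_t+\frac{V_{t+1}}{1+\eta}.$$

Together with (9), we obtain

$$\sum_{t<\tau}c_t+V_\tau\le(1+\eta)^\tau V_0\le\Gamma. \tag{10}$$

In particular, $|G_{i,\tau}|\le r$, so $\mathcal Z(G_{i,\tau})\subseteq\mathcal Z(G_{i,0})$.

Define $\mathcal Y_i=\sum_{t<\tau}\mathcal Z(G_{i,t})$, which contains $\mathcal Z(S_i)$. The columns of $A_{ij}-\nu F_{ij,t}$ lie in the range of $B_i$. Therefore

$$\sum_jA_{ij}\mathcal Y_j\subseteq\nu\sum_{t<\tau}\mathcal Z(G_{i,t+1})+\operatorname{range}B_i\subseteq\nu\mathcal Y_i+\operatorname{range}B_i. \tag{11}$$

The *load* of constraint $k$ is its maximum over $\prod_j\mathcal Y_j$, namely $z_k=\sum_j\sum_{t<\tau}\|G_{j,t}^\top g_{kj}\|_1$. By (10),

$$\sum_kp_kz_k\le\Gamma. \tag{12}$$

*Step 4: all constraints at once.* Run Steps 2 and 3 for $q^2$ rounds. Start with $\omega_k=1$. In each round, use the weights

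$$p_k=\frac1q\Big\lceil\frac{q\,\omega_k}{\sum_l\omega_l}\Big\rceil,$$

and afterwards multiply $\omega_k$ by $1+z_k/(q\Gamma)$.

These weights satisfy $\sum_kp_k\le2$ and $p_k\ge1/q$. By (12), we have $z_k\le q\Gamma$, and $\sum_k\omega_k$ grows by a factor of at most $1+1/q$ per round. Let $\bar z_k$ be the average load over the rounds. Since $1+y\ge2^y$ on $[0,1]$, the final weights obey

$$2^{q\bar z_k/\Gamma}\le\omega_k\le qe^q\le e^{2q}.$$

Hence $\bar z_k\le3\Gamma$.

The Minkowski averages of the sets $\mathcal Y_i$ over the rounds contain the seeds, satisfy (11), and have loads $\bar z_k$. Compress each average once more, with tolerance $\varepsilon/4$. The new sets satisfy (5) and have loads at most $4\Gamma$. Dividing them by $4\Gamma=224/\varepsilon$ gives the sets required in Step 1.

*Step 5: probability and running time.* In each round, try at most $\lceil\log_2(2q^2/\delta)\rceil$ independent backward passes, and report failure if none is accepted. For a solvable instance, this happens with total probability at most $\delta/2$. There are polynomially many compressions, and we divide a further failure probability $\delta/2$ equally among them. We also report failure if a compression exceeds its row bound. This proves (i) and (ii).

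The row bound in Lemma 2 is logarithmic in the number of incoming rows. All matrices therefore have polynomial dimensions, and the last compression gives the stated number of generators.

It remains to bound the bit lengths. In a backward step, a common denominator of the matrices $\Xi_{j,t}$ is multiplied by a fixed integer of polynomial length, because $\Lambda_{i,t}$ lies on a fixed grid and the sampling multipliers are integers. The quantity $1+\sum_j|\Xi_{j,t}|$ grows by a factor of polynomial bit length, by Lemma 2(a) and Lemma 3 with $h=\|\cdot\|_1$. Thus all $\Xi_{j,t}$ have polynomial length, and so do all $F_{ij,t}$. Each forward generator is a column of some $S_j$ multiplied by at most $\tau$ such matrices and sampling factors. Finally, the $p_k$ are multiples of $1/q$, so these bounds are the same in every round. ∎

**Remark 1.** The feedback behind (11) is in general nonlinear. The scheme in Section 3.4 never evaluates it. Static linear gains also exist, at the price of another factor $1+\sqrt m$ in both contraction and size. By the Kadec–Snobar theorem [20], there is a projection $\tilde B_i\Lambda_i$ onto the range of $\tilde B_i$ of norm at most $\sqrt m$, in the norm with unit ball $\tilde\Omega_i$. Apply $I-\tilde B_i\Lambda_i$ to (5) and rescale as in Step 1.

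For given gains, the seed and the constraints can be dispensed with. Let $m=0$, and let $\lambda^*$ be the infimum of all $\lambda$ for which some product of bounded neighborhoods of the origin is $\lambda$-contractive.

**Corollary 1.** Let $m=0$, let $A$ be rational, and suppose that $\lambda^*>0$. A randomized algorithm, polynomial in the bit length of $A$, $1/\varepsilon$ and $\log(1/\delta)$, returns with probability at least $1-\delta$ a number $\mu\in[\lambda^*,(1+\varepsilon)\lambda^*]$ and a $\mu$-contractive product of full-dimensional zonotopes.

*Proof.* For a path $w=(i_0,\dots,i_t)$ of length $t$, put $A_w=A_{i_ti_{t-1}}\cdots A_{i_1i_0}$. Paths of length zero give the identity. If $\sum_w\lambda^{-\operatorname{length}(w)}\|A_w\|_2$ is finite, the sets

$$\Omega_i=\Big\{\sum_{w\text{ ending at }i}\lambda^{-\operatorname{length}(w)}A_wy_w:\ \|y_w\|_2\le1\Big\} \tag{13}$$

form a $\lambda$-contractive product and contain the unit balls. Conversely, iterating (3c) bounds $\sum_{\operatorname{length}(w)=t}\|A_w\|_2$ by a constant times $\lambda^t$. Hence, as in [9],

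$$\lambda^*=\lim_{t\to\infty}\Big(\sum_{\operatorname{length}(w)=t}\|A_w\|_2\Big)^{1/t}. \tag{14}$$

Let $b$ be a common denominator of the entries of $A$. Since $\lambda^*>0$, there are nonzero $A_w$ of every length. Thus $1/b\le\lambda^*\le|A|$.

We next bound the size of (13), in the spirit of [11]. Let $\lambda>\lambda^*$, and take norms $h_i$ satisfying (3c). By John's theorem, after an orthogonal change of coordinates in each subsystem, there are positive diagonal matrices $D_i$ with

$$\|D_i\xi\|_2\le h_i(\xi)\le\sqrt n\,\|D_i\xi\|_2 .$$

In these coordinates, let the $(i,j)$ block of $\Theta_t$ be the sum of the entrywise absolute values of $A_w$, over all paths of length $t$ from $j$ to $i$. Then $\Theta_{s+t}\le\Theta_s\Theta_t$ entrywise. If $v>0$ collects the diagonals of the $D_i$, iterating (3c) gives $\Theta_tv\le n\lambda^tv$.

Let $\tau$ be the least integer with $(1+\varepsilon)^\tau\ge2n$. Put $a=\max\{1,n|A|/\lambda\}$, with $|A|$ taken in the original coordinates. The matrix $\Psi=\Theta_\tau/((1+\varepsilon)\lambda)^\tau$ has spectral radius at most $1/2$, and $|\Psi|\le a^\tau$. Hence $|\det(I-\Psi)|\ge2^{-n}$. Cramer's rule and Hadamard's inequality give

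$$\sum_{t\ge0}\frac{|\Theta_t|}{((1+\varepsilon)\lambda)^t}\le\tau a^\tau\,|(I-\Psi)^{-1}|\le\tau a^\tau n^22^n(1+a^\tau)^n=:R .$$

The number $R$ has polynomial length. By (13), the instance with factor $(1+\varepsilon)\lambda$, seeds $S_i=I/n$ and constraint $\|x\|_\infty\le R$ is solvable.

Apply Theorem 1 to these instances for $\lambda=(1+\varepsilon)^k/b$, $k=0,1,\dots$, up to the first value above $|A|$, dividing $\delta$ among the runs. The best returned product has a factor between $\lambda^*$ and $(1+\varepsilon)^3\lambda^*$. Replace $\varepsilon$ by $\varepsilon/7$. ∎

For square matrices $F_1,\dots,F_M$ and $A_{ij}=F_i/M$, the limit (14) is the 1-radius of the family. Corollary 1 therefore approximates a positive 1-radius in randomized time polynomial in the dimension, the number of matrices, their bit length and $1/\varepsilon$.

### 3.3 Subsystems of bounded order

For small subsystems, (3c) can be imposed on a grid of directions. A uniform grid would have to resolve the eccentricity of the unknown sets, which can be exponential in $L$. We avoid this by adapting the local coordinates.

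**Theorem 2.** Fix $d$. There is a deterministic algorithm that, given $\varepsilon$ and an instance with all $n_i\le d$, runs in time polynomial in $L$ and $1/\varepsilon$. It either correctly reports that the instance is not solvable, or returns an admissible $(1+\varepsilon)\lambda$-contractive product containing $\mathcal S/(1+\varepsilon)$. The factors are symmetric polytopes with $O(\varepsilon^{1-d})$ facets each. The degree of the polynomial and the implied constant depend on $d$.

*Proof.* We prove the statement with $(1+\varepsilon)^2$ in place of $1+\varepsilon$. It then suffices to replace $\varepsilon$ by $\varepsilon/3$. Denote the left and right sides of (3c) by $\psi_i(\xi)$ and $\phi_i(\xi)$.

Let $\mathcal G_i(k)$ consist of the vectors $v\in k^{-1}\mathbb Z^{n_i}$ with $\|v\|_\infty=1$. It contains the unit vectors. Every $v$ with $\|v\|_\infty=1$ is within $\ell_1$-distance $d/k$ of this grid. Call $\mathcal G_i(4d)$ the coarse grid, and let $J\le M(8d+1)^d$ be the total number of coarse points. Call $\mathcal G_i(8dJ/\varepsilon)$ the fine grid. It contains the coarse one.

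*The relaxation.* Given invertible matrices $W_i$, consider the products of compact convex symmetric sets that satisfy (3a), (3b) and

$$\phi_i(W_ie_s)\le1\ \text{ for all }s,\qquad\psi_i(W_iv)\le\phi_i(W_iv)\ \text{ for all fine }v. \tag{15}$$

Conditions (3b) and (15) are linear in the values $y_\xi=h_j(\xi)$ on a finite set $\mathcal D_j$ of nonzero directions. This set has polynomial size and spans $\mathbb R^{n_j}$. The values come from a compact convex symmetric set containing $\mathcal Z(S_j)$ exactly when there are points $x_\xi$ with

$$y_\xi\ge\|S_j^\top\xi\|_1,\qquad\xi^\top x_\xi=y_\xi,\qquad|\xi^\top x_{\xi'}|\le y_\xi\quad(\xi,\xi'\in\mathcal D_j).$$

For necessity, take support points. For sufficiency, take the polytope

$$\{x:|\xi^\top x|\le y_\xi\ \text{ for all }\xi\in\mathcal D_j\}. \tag{16}$$

The relaxation is thus a linear program of polynomial size.

*Choice of coordinates.* Start with $W_i=\rho I$, where $\rho>0$ has polynomial length and is so small that the first condition in (15) holds for all admissible products. We maintain the property that the seminorms of every solution of the instance are feasible for the relaxation. If the relaxation is infeasible, we may therefore report that the instance is not solvable.

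Otherwise, maximize $\phi_i(W_iv)$ for each $i$ and each coarse $v$. If one of these maxima is at most $1/2$, choose $s$ with $|v_s|=1$, replace column $s$ of $W_i$ by $2W_iv$, and start again. This preserves the stated property and doubles $|\det W_i|$.

If $[-r,r]^n\subseteq\mathcal S$, feasibility bounds the $\ell_1$-norm of every column by $1/(\lambda r)$. There are therefore only polynomially many replacements. Each multiplies a common denominator of $W_i$ by at most $4d$, so the bit lengths stay polynomial.

*From the grid to all directions.* At termination, all $J$ maxima exceed $1/2$. Average the $J$ maximizers, and let $\Omega_i$ be the corresponding polytopes (16). They are feasible for the relaxation and contain the Minkowski averages of the $J$ individual polytopes.

For any feasible product, (15) shows that $\phi_i(W_i\,\cdot)$ and $\psi_i(W_i\,\cdot)$ are seminorms bounded by $\|\cdot\|_1$. Let $\|v\|_\infty=1$. The maximizer for the nearest coarse point has $\phi_i(W_iv)\ge1/4$. Hence $\Omega$ has $\phi_i(W_iv)\ge1/(4J)$. Comparing $v$ with the nearest fine point now gives

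$$\psi_i(W_iv)\le\phi_i(W_iv)+\frac{\varepsilon}{4J}\le(1+\varepsilon)\phi_i(W_iv). \tag{17}$$

By homogeneity, $\psi_i\le(1+\varepsilon)\phi_i$ everywhere.

*Reduction of the facets.* Among the vectors $\xi/y_\xi$ with $\xi\in\mathcal D_i$, choose $n_i$ that form a matrix $W$ of maximal absolute determinant. By Cramer's rule, the polar of $\Omega_i$ lies in $\mathcal Z(W)$. Thus $\|v\|_\infty\le h_i(Wv)\le\|v\|_1$. Put

$$\Omega_i'=\{x:|v^\top W^\top x|\le h_i(Wv)\ \text{ for all }v\in\mathcal G_i(2d/\varepsilon)\}.$$

This polytope has $O(\varepsilon^{1-d})$ facets. The comparison used for (17) gives $\Omega_i\subseteq\Omega_i'\subseteq(1+\varepsilon)\Omega_i$. By (17) and Proposition 1, the product $\Omega'/(1+\varepsilon)^2$ is admissible and $(1+\varepsilon)^2\lambda$-contractive. It contains $\mathcal S/(1+\varepsilon)^2$. ∎

### 3.4 Stability and recursive feasibility

Let $\Omega$ be an admissible $\mu$-contractive product obtained from Theorem 1 or 2, and suppose that $\mu<1$. Following the idea of [4], we let the sizes of its factors be decision variables.

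Let the stage costs $\ell_i(x_{\mathcal N_i},u_i)$ be positive semidefinite quadratic forms whose sum $\ell$ is positive definite. Let $\bar\ell_i$ bound $\ell_i$ on the constraint set. Choose $\vartheta\in(\mu,1]$ and a horizon $T\ge1$, and put $c_i=\bar\ell_i/(\vartheta^2-\mu^2)$. The online problem is

$$\begin{aligned}\min\ &\sum_i\Big(c_i\alpha_i^2+\sum_{t=0}^{T-1}\ell_i(x_{\mathcal N_i,t},u_{i,t})\Big)\\
\text{s.t. }&(2),\quad x_t\in\mathcal X,\quad u_{i,t}\in\mathcal U_i\quad(0\le t<T),\\
&x_{i,T}\in\alpha_i\Omega_i,\quad0\le\alpha_i\le1,\quad\vartheta\alpha_j\le\alpha_i\quad(j\in\mathcal N_i),\end{aligned} \tag{18}$$

where $x_0$ is the current state. This is a convex quadratic program in which each constraint and each cost term involves a single neighborhood.

**Proposition 2.** Problem (18) is recursively feasible. Under the receding horizon controller, the origin is asymptotically stable and attracts every initially feasible state.

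*Proof.* Let $(x,\alpha)$ satisfy the terminal constraints. Then $x\in\mathcal X$. Put

$$\beta_i=\max_{j\in\mathcal N_i}\alpha_j\le\min\{1,\alpha_i/\vartheta\}.$$

Scaling Definition 1 by $\beta_i$ gives $u_i\in\beta_i\mathcal U_i$ with $x_i^+\in\mu\beta_i\Omega_i$. Hence $x^+$ and $\alpha^+=(\mu/\vartheta)\alpha$ satisfy the terminal constraints. Moreover,

$$\ell_i(x_{\mathcal N_i},u_i)\le\beta_i^2\bar\ell_i\le c_i\big(\alpha_i^2-(\alpha_i^+)^2\big).$$

Appending this step to the shifted optimal solution proves recursive feasibility. It also shows that the optimal value $J^*$ decreases along the closed loop by at least $\ell(x,u)$.

If $x\in s\Omega$ with $s\le1$, start from $\alpha_i=s$ and apply the same step $T$ times. This gives $J^*(x)\le s^2\sum_ic_i$. Thus $J^*$ has a quadratic upper bound near the origin. It has a positive definite quadratic lower bound because $\ell$ does. It is therefore a Lyapunov function on the feasible set. ∎

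## 4. Examples

### 4.1 Illustrative example

Take $d$ subsystems of order $d$ without inputs, with dynamics $(x_i^+)_j=a\,(x_j)_i$ for some $a>0$. The product of unit cubes is $a$-contractive.

Suppose that the ellipsoids $\{x_i^\top Z_ix_i\le1\}$ form a $\lambda$-contractive product, and put $w_{ij}^2=(Z_i^{-1})_{jj}$. The successors of subsystem $i$ fill a box with half-widths $aw_{ji}$, $j=1,\dots,d$. Average $x^\top Z_ix$ over its vertices and use $(Z_i)_{jj}\ge w_{ij}^{-2}$. This gives

$$\lambda^2\ge a^2\sum_j\frac{w_{ji}^2}{w_{ij}^2}.$$

Summing over $i$ and using $y+1/y\ge2$ yields $\lambda\ge a\sqrt d$.

For $a=1/2$ and $d\ge5$, no product of nondegenerate ellipsoids centered at the origin is invariant, whatever their shapes and sizes. Corollary 1 finds a product with contraction factor at most $(1+\varepsilon)/2$.

### 4.2 Loss of linear gains

The proof of Theorem 1 certifies contraction through finite sequences of linear gains. Any certificate of this kind can lose a factor of order $\sqrt m$. Static gains are the case $\tau=1$ below.

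**Proposition 3.** There is an absolute constant $c>0$ with the following property. For every $m\ge1$, there are $\lambda>0$ and a network with $m$ unconstrained inputs per subsystem such that:

(i) the product of unit cubes is $\lambda$-contractive;

(ii) if bounded sets $\Omega_{i,t}$ with nonempty interior and gains $K_{ij,t}$ satisfy, for some $\tau\ge1$ and $\mu>0$,

$$\sum_j(A_{ij}+B_iK_{ij,t})\Omega_{j,t}\subseteq\mu\,\Omega_{i,t+1}\quad(0\le t<\tau),\qquad\Omega_{i,\tau}\subseteq\Omega_{i,0},$$

then $\mu\ge c\sqrt m\,\lambda$.

*Proof.* By Kashin's theorem [21], there is an absolute constant $c_0>0$ and an orthogonal $m\times m$ matrix $U$ such that $Q=[\,I\ \ U\,]$ satisfies $\|Q^\top\xi\|_1\ge c_0\sqrt m\,\|\xi\|_2$ for all $\xi$.

Index the subsystems by all pairs $i=(s_i,a_i)\in\{\pm1\}^m\times\{1,\dots,2m\}$, so that $M=2m\,2^m$. Set

$$A_{ij}=\frac1M\begin{bmatrix}s_j\\0\end{bmatrix}e_{a_i}^\top,\qquad B_i=\begin{bmatrix}-U\\I\end{bmatrix}.$$

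The range of $B_i$ is the kernel of $Q$. For unit cubes $\Omega_j$, the support function of $Q\sum_jA_{ij}\Omega_j$ is the mean of $|s^\top\xi|$ over all sign vectors $s$. This is at most $\|\xi\|_2$. Hence (i) holds with $\lambda=1/(c_0\sqrt m)$.

Put $\|y\|_Q=\min\{\|x\|_1:Qx=y\}$, and let $\bar s$ be its mean over the sign vectors. The minimum is attained with at most $m$ nonzero entries, and the columns of $Q$ have unit length. The unit ball of $\|\cdot\|_Q$ is therefore covered by at most $4^m$ cross-polytopes, each of volume at most $2^m/m!$. Thus $\|y\|_Q\le m/(8e)$ holds on at most half of $[-1,1]^m$. By Jensen's inequality, $\bar s$ is at least the mean over this cube. It follows that $\bar s\ge m/(16e)$.

Let $h_{i,t}$ be the seminorms of Proposition 1 for the sets in (ii). They are support functions of compact convex symmetric sets. For $F=A_{ij}+B_iK_{ij,t}$, we have

$$\|Fx\|_1\ge\|QFx\|_Q=\|s_j\|_Q\,|e_{a_i}^\top x|/M.$$

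Maximizing over $x$ shows that $\sum_bh_{j,t}(F^\top e_b)\ge\|s_j\|_Q\,h_{j,t}(e_{a_i})/M$. The inclusions in (ii) therefore give

$$\mu\sum_bh_{i,t+1}(e_b)\ge\frac1M\sum_j\|s_j\|_Q\,h_{j,t}(e_{a_i}).$$

Multiply by $\|s_i\|_Q$ and sum over $i$. For $z_t=\sum_{j,b}\|s_j\|_Q\,h_{j,t}(e_b)$, this yields $\mu z_{t+1}\ge\bar s\,z_t/(2m)$. Since $0<z_\tau\le z_0$, we conclude that $\mu\ge1/(32e)$. Take $c=c_0/(32e)$. ∎

### 4.3 Exact design

The last family shows that some tolerance is unavoidable, even where Theorems 1 and 2 both lose only $1+\varepsilon$ in contraction. We use the standard matrix encoding of Post's correspondence problem. The comparison of a signed series with its absolute series follows Kiefer's argument for hidden Markov models [22].

**Theorem 3.** No algorithm decides whether a given instance is solvable. This holds even for $\lambda=1$, $m=0$, a Schur stable matrix $A$, and six subsystems of order at most six. For such networks, the existence of a bounded invariant product with nonempty interior is also undecidable.

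*Proof.* Given five pairs of words over $\{1,2\}$, it is undecidable whether some nonempty sequence $w$ of indices produces two equal concatenations [23]. Call such a sequence a *match*.

Read the two concatenations as base-three integers $a$ and $b$. Appending pair $s$ acts affinely on $a$ and $b$. It therefore acts on $(1,a,b,a^2,ab,b^2)$ by an integer matrix $F_s$. Write $F_w$ for the corresponding products. For a fixed vector $\beta$,

$$f(w):=\beta^\top F_we_1=2(a-b)^2-1 .$$

This number is negative for a match and positive for every other nonempty $w$.

Put $\rho=1/(2\sum_s|F_s|)$. The series

$$c=\sum_{w\ne\emptyset}\rho^{\operatorname{length}(w)}f(w)=\beta^\top\Big(\big(I-\rho\textstyle\sum_sF_s\big)^{-1}-I\Big)e_1$$

converges absolutely to a computable rational number. If $c\le0$, a match exists. Otherwise, consider the network

$$x_0^+=-\frac1c\,\beta^\top\sum_{s=1}^5x_s,\qquad x_s^+=\rho F_s\Big(e_1x_0+\sum_{s'=1}^5x_{s'}\Big)\quad(s=1,\dots,5).$$

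Here $x_0$ is scalar. The state $x_s$ lies in the span $V_s\subseteq\mathbb R^6$ of the vectors

$$y_{s,w}=\rho^{\operatorname{length}(w)+1}F_sF_we_1,$$

where $w$ may be empty. A basis of $V_s$ can be found among these vectors by linear algebra. Use these bases as the generators of the seeds, together with $[-1,1]$ for $x_0$. Impose the constraints $|x_0|\le1$ and $\|x_s\|_\infty\le1$.

Suppose that there is no match. Let $\Omega_0=[-1,1]$ and

$$\Omega_s=\Big\{\sum_wt_wy_{s,w}:|t_w|\le1\Big\}.$$

This product contains the seed and is admissible by the choice of $\rho$. It is invariant, because $\sum_{s,w}|\beta^\top y_{s,w}|=c$.

Conversely, let a bounded invariant product with nonempty interior be given. Inequality (3c) reads

$$c\,h_0(1)\ge\sum_sh_s(\beta),\qquad h_s(\xi)\ge\rho\,|\xi^\top F_se_1|\,h_0(1)+\sum_{s'}h_{s'}(\rho F_s^\top\xi).$$

Iterate the second inequality and divide by $h_0(1)>0$. This gives $c\ge\sum_{w\ne\emptyset}\rho^{\operatorname{length}(w)}|f(w)|$. Hence no $f(w)$ with $w\neq\emptyset$ is negative, and there is no match.

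Finally, we show that $A$ is Schur stable when there is no match. The block acting on $(x_1,\dots,x_5)$ has spectral radius at most $1/2$. An eigenvector for an eigenvalue $z$ with $|z|\ge1$ must therefore have $x_0\ne0$. Eliminating the other states gives

$$-1=\frac1c\sum_{w\ne\emptyset}\rho^{\operatorname{length}(w)}f(w)\,z^{-\operatorname{length}(w)-1}.$$

The right side is a convex combination of $z^{-2},z^{-3},\dots$ with positive weights. This forces $z^{-2}=z^{-3}=-1$, which is impossible.

Schur stability is decidable, and if it fails, a match exists. An algorithm for either problem on stable networks would thus decide whether a match exists. ∎

## 5. Conclusion

For linear networks with decoupled inputs and bounded symmetric polytopic constraints, product terminal sets can be designed in polynomial time with guarantees against all shapes and all feedback laws. In the randomized algorithm, the losses depend only on the tolerance and the number of inputs per subsystem. The loss in contraction is arbitrarily small for given gains and for subsystems of bounded order, although exact solvability is undecidable.

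The results are theoretical, and we have not optimized the constants or the running times. The guarantee of Theorem 1 is probabilistic, and the algorithm does not supply a separately checkable certificate. We leave open whether it can be derandomized, and whether a polynomial-time method that makes fuller use of nonlinear feedback can improve on the order $\sqrt m$.
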